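\documentclass[a4paper,11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm,algorithm,algorithmic,hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{fact}{Fact}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\W}{\mathcal{W}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\alg}{\texttt{DP-FedExchange}}

\begin{document}
\title{\bf On Client-Level Private Federated Learning in One Pass, with Non-Lipschitz and Non-Smooth Objectives}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\noindent In client-level differentially private federated learning, $n$ clients hold $m$ samples each, and the whole dataset of every client must be protected. For convex losses, the known algorithms with optimal risk need polynomially many passes over the data in the worst case, even when the losses are Lipschitz and the clients are identically distributed. We show that \textit{one pass} suffices, up to logarithmic factors in the risk. Our algorithm evaluates at most one subgradient per sample, releases all of its iterates, and needs only $\widetilde{\mathcal O}(1/\varepsilon)$ clients. In dimension $d$, if the subgradients have bounded $k^{\text{th}}$ moments and the clients have heterogeneity $\zeta$, its excess population risk is
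\[
\widetilde{\mathcal O}\Big(\frac{1}{\sqrt{nm}}+\Big(\frac1{\sqrt m}+\zeta\Big)\frac{\sqrt d}{n\varepsilon}+\Big(\frac{\sqrt d}{nm\varepsilon}\Big)^{1-1/k}\Big).
\]
Neither smoothness nor Lipschitzness of the losses is assumed, and the result holds in all $\ell_p$ and Schatten-$p$ geometries with $1\le p\le2$. The proof has two parts. An online filter limits the influence of a client's $m$ adaptively computed subgradients to order $\sqrt m$ instead of $m$. A relative entropy argument then shows that suitably injected privacy noise costs only its variance, although the objective is not smooth.
\end{abstract}

\section{Introduction}
In federated learning (FL), a server trains a model $\bm w\in\W\subset\R^d$ on data held by $n$ clients. Client $i$ has $m$ independent samples from a distribution $\mathcal P_i$, and the goal is to minimize
\begin{equation}
f(\bm w):=\frac1n\sum_{i=1}^nf_i(\bm w),\quad\text{where } f_i(\bm w):=\E_{\bm x\sim\mathcal P_i}[\ell(\bm w;\bm x)].
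\end{equation}
The natural privacy requirement is \textit{client-level} (or user-level) differential privacy (DP): the published models should barely change in distribution when all $m$ samples of one client are replaced.

The usual way to meet this requirement is to clip each client's update and add noise. Das, Hashemi, Sanghavi and Dhillon \cite{das} analyzed this approach, and a normalized variant, without assuming bounded gradients. Their results need smoothness, and they concern the empirical objective optimized with full local gradients. They leave a more basic question open: \textit{how much must the clients compute for private FL to be as accurate as privacy permits?}

The accuracy that privacy permits is known. For Lipschitz convex losses and identically distributed clients it is, up to logarithms,
\begin{equation}\label{eq:target}
\frac1{\sqrt{nm}}+\frac{\sqrt d}{n\varepsilon\sqrt m}
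\end{equation}
\cite{levy,liuasi}. Without privacy, one pass of stochastic gradient descent attains the first term. With privacy, the fastest algorithms we know of that attain \eqref{eq:target} use about $(nm)^{9/8}$ gradients for smooth losses and $n^{11/8}m^{5/4}$ for non-smooth ones \cite{lla}.

Two obstacles stand in the way of a single pass. First, the factor $1/\sqrt m$ in \eqref{eq:target} is normally obtained by averaging a client's gradients \textit{at one point}. Non-smooth optimization can require far more query points than there are clients, so in one pass a client must spend its samples at different, adaptively chosen points. Second, perturbing the iterate changes a non-smooth objective to first order, and the standard way of limiting this damage is to revisit the data many times. We overcome both obstacles.

\medskip\noindent Our \textbf{contributions} are as follows.

\smallskip\noindent\textbf{(a)} We give a client-level private algorithm, \alg\ (Algorithm~\ref{alg}), that \textit{attains \eqref{eq:target} up to logarithmic factors with at most one subgradient per sample and no smoothness}; see Theorems~\ref{thm:dp} and~\ref{thm:main}. The same theorems cover heavy-tailed subgradients, heterogeneous clients and non-Euclidean norms. Privacy holds for arbitrary losses and for the whole sequence of iterates.

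\smallskip\noindent\textbf{(b)} We construct an \textit{online filter} that bounds the total influence of any client on an adaptive computation (Lemma~\ref{lem:filter}). It does not require two clients to evaluate a gradient at the same point, and on typical data it leaves the computation unchanged.

\smallskip\noindent\textbf{(c)} We inject noise by random \textit{exchanges} that conserve the sum of past gradients. We show that the resulting error is proportional to the noise variance for every convex objective (Lemma~\ref{lem:ideal}). For $m=1$, this answers up to logarithmic factors in the risk the question of linear gradient complexity for non-smooth private optimization \cite{fkt,carmon,cgt}.

\section{Preliminaries}
Fix a norm $\|\cdot\|$ on $\R^d$ with dual norm $\|\cdot\|_*$. The set $\W$ is compact and convex, has non-empty interior and diameter $D$, and (after a translation) contains $\bm0$.

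\begin{assumption}[\textbf{Geometry}]\label{as:norm}
For some $\kappa\ge1$ and all $\bm a,\bm b\in\R^d$,
\begin{equation}\label{eq:norm}
\|\bm a+\bm b\|_*^2+\|\bm a-\bm b\|_*^2\le2\|\bm a\|_*^2+2\kappa^2\|\bm b\|_*^2.
\end{equation}
\end{assumption}
\noindent The Euclidean norm has $\kappa=1$. For $1<p\le2$, the $\ell_p$ and Schatten-$p$ norms have $\kappa^2=1/(p-1)$ \cite{bcl}. For $d\ge3$, the $\ell_1$ and nuclear norms are within a factor $e$ of the case $p=1+1/\log d$.

\begin{assumption}[\textbf{Losses}]\label{as:loss}
Each $\ell(\cdot;\bm x)$ is convex on $\W$, with a measurable choice of subgradient $\nabla\ell$. For some $k\in[2,\infty]$, all $i$ and all $\bm w\in\W$,
\[
\big(\E_{\mathcal P_i}\|\nabla\ell(\bm w;\bm x)\|_*^2\big)^{1/2}\le G,\qquad
\big(\E_{\mathcal P_i}\|\nabla\ell(\bm w;\bm x)\|_*^k\big)^{1/k}\le G_k.
\]
\end{assumption}
\noindent Lipschitz losses correspond to $k=\infty$. We write $\nabla f_i:=\E_{\mathcal P_i}\nabla\ell$ and $\nabla f:=\frac1n\sum_i\nabla f_i$. Note that $f$ is $G$-Lipschitz on $\W$ even when the losses have no common Lipschitz constant.

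\begin{definition}[\textbf{Heterogeneity}]
The clients have heterogeneity at most $\zeta$ if $\|\nabla f_i(\bm w)-\nabla f(\bm w)\|_*\le\zeta$ for all $i$ and $\bm w\in\W$. They are homogeneous if $\mathcal P_1=\dots=\mathcal P_n$.
\end{definition}

\noindent\textbf{Differential Privacy:} Datasets $\cD,\cD'$ are neighbors if they differ only in the samples of one client. An algorithm $\mathcal A$ is client-level $(\varepsilon,\delta)$-DP if $\mathbb P(\mathcal A(\cD)\in O)\le e^\varepsilon\,\mathbb P(\mathcal A(\cD')\in O)+\delta$ for all neighbors and all events $O$. The server is trusted. Throughout, $0<\varepsilon\le1$ and $0<\delta\le1/2$.

\begin{definition}[\textbf{Key Quantities}]
Our bounds are stated in terms of
\[
\rho:=\frac{\sqrt{d\log(2/\delta)}}{n\varepsilon},\qquad\Lambda:=3\log(nm),\qquad\widetilde\rho:=\Lambda^3\rho.
\]
\end{definition}
\noindent We do not require $\rho<1$.

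\medskip\noindent\textbf{Notation:} $\bm w^*$ minimizes $f$ on $\W$, and $\mathrm{clip}(\bm v,C):=\bm v\min(1,C/\|\bm v\|_*)$. $\mathrm{Lap}(b)$ is the Laplace law with scale $b$. There are $T:=\lfloor nm/(2r)\rfloor$ rounds, each with $r$ subgradient requests, where $1\le r\le nm/2$. The requests are numbered $s=1,\dots,N:=rT$, and request $s$ belongs to round $t(s):=\lceil s/r\rceil$. Finally, $L:=\lfloor\log_2T\rfloor+1$. All proofs are in the Appendix.

\section{Related Work}
\textbf{Client-level private optimization:} Levy et al.\ \cite{levy} proved the lower bound \eqref{eq:target}. Liu and Asi \cite{liuasi} matched it in polynomial time with few clients, and Lowy, Liu and Asi \cite{lla} reduced the gradient complexity. The linear-time algorithm in \cite{lla} needs smoothness and has suboptimal risk, and the one in \cite{gklm} needs structural assumptions on the Hessians. Lowy \cite{lowy} recently characterized the minimax risk under moment bounds on the sample Lipschitz constants. Scoring a client by the number of clients close to it comes from FriendlyCore \cite{friendly}, and \cite{liuasi} combine such scores with the sparse vector technique. Our filter builds on both. What is new is that it compares entire histories and controls the effect of weights that change over time.

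\medskip\noindent\textbf{One sample per client:} For smooth losses, linear time suffices \cite{fkt}, also when all iterates are released and logarithmic factors are allowed \cite{ztc,cgt}. For non-smooth losses, the worst-case gradient complexity was reduced to $n^{3/2}$ \cite{afkt}, $n^{11/8}$ \cite{kll} and $n^{4/3}$ \cite{carmon}. DP-FTRL \cite{ftrl} makes one pass, but its privacy cost is of order $\sqrt\rho$ rather than $\rho$. Heavy tails are treated in \cite{lr,alt}, with near-optimal rates in near-linear time only under smoothness. General norms are treated by Gibbs sampling in \cite{gllst}. Menart and Nikolov \cite{mn} study lower bounds for methods that see only separately privatized minibatches. Our server retains unprivatized sums between rounds, so it is outside that model.

\medskip\noindent\textbf{Averaging, trees and thermostats:} Querying at the running average is due to \cite{ns,cut}. Our dyadic schedule is that of the binary tree mechanism \cite{dnpr,css}, and the two ideas were combined for smooth losses in \cite{ztc}. Resampling two velocities while conserving their total momentum is the Lowe--Andersen thermostat of molecular dynamics \cite{lowe}. We borrow that operation, and the classical use of relative entropy as a Lyapunov function for it.

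\section{Convergence of \alg}
The algorithm has two components, which we define first.

\medskip\noindent\textbf{Reservoirs and exchanges.} Let $\psi(\bm w):=\frac{\kappa^2}2\|\bm w\|^2$ and
\[
K(\bm z):=\max_{\bm w\in\W}\{\ip{\bm z}{\bm w}-\psi(\bm w)\}.
\]
The maximizer is $\nabla K(\bm z)\in\W$; in the Euclidean case it is the projection of $\bm z$. The server keeps secret \textit{reservoirs} $\bm z_0,\dots,\bm z_L\in\R^d$ with weights $\omega_0:=1$ and $\omega_1=\dots=\omega_L:=1/L$. Given a noise level $\sigma>0$, an \textit{exchange at level $j$} computes $\bm P:=\omega_{j-1}\bm z_{j-1}+\omega_j\bm z_j$, draws $\bm y$ from the log-concave density
\begin{equation}\label{eq:exchange}
q_{j,\bm P}(\bm y)\propto\exp\Big(-\frac1{\sigma^2}\Big[\omega_{j-1}K(\bm y)+\omega_jK\Big(\frac{\bm P-\omega_{j-1}\bm y}{\omega_j}\Big)\Big]\Big),
\end{equation}
and sets $\bm z_{j-1}\leftarrow\bm y$ and $\bm z_j\leftarrow(\bm P-\omega_{j-1}\bm y)/\omega_j$. Thus $\bm P$ is conserved.

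For $\bm u\in\operatorname{int}\W$, let $\pi_{\bm u}$ be the law of $(\bm z_0,\dots,\bm z_L)$ with density
\begin{equation}\label{eq:pi}
\exp\Big(-\frac1{\sigma^2}\sum_{j=0}^L\omega_jV_{\bm u}(\bm z_j)-A(\bm u)\Big),\qquad V_{\bm u}(\bm z):=K(\bm z)-\ip{\bm z}{\bm u},
\end{equation}
where $A(\bm u)$ is the log-normalizer. Let $\bm c$ minimize $A$. Lemma~\ref{lem:init} shows that these objects are well defined. They do not depend on the data, and $\bm c=\bm0$ if $\W=-\W$.

\medskip\noindent\textbf{Ledgers and weights.} Round $t$ ends with an exchange at each level $j$ such that $2^{j-1}$ divides $t$; call it exchange $(t,j)$. Its \textit{block} is $B(t,j):=\{a+1,\dots,t\}$, where $a\ge0$ is the largest multiple of $2^j$ smaller than $t$. Let $\cH$ be the space of arrays with one vector in $\R^d$ per exchange, with norm $\|\bm h\|_\cH^2:=\sum_{(t,j)}\|\bm h_{t,j}\|_*^2$. Let $E_t\bm v\in\cH$ be the array equal to $\bm v$ at every exchange whose block contains $t$, and to zero elsewhere.

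Suppose request $s$ goes to client $i_s$, who answers $\bm g_s$. The \textit{ledger} of client $i$ is
\[
\bm h_i(s):=\sum_{s'\le s:\ i_{s'}=i}E_{t(s')}\bm g_{s'}.
\]
Given a radius $\tau>0$, clients $i$ and $i'$ (possibly equal) are \textit{friends at time $s$} if $\|\bm h_i(s')-\bm h_{i'}(s')\|_\cH\le\tau$ for \textit{all} $s'\le s$. Let $F_i(s)$ be the number of friends of $i$, and define
\begin{equation}\label{eq:weights}
p_i(s):=\max\Big(\frac{2F_i(s)}n-1,\,0\Big),\qquad M(s):=\sum_{i=1}^np_i(s),\qquad\lambda_i(s):=\frac{n\,p_i(s)}{M(s)},
\end{equation}
with $\lambda_i(s):=0$ if $M(s)=0$. If all clients are friends, then $M(s)=n$ and every $\lambda_i(s)$ equals $1$.

\begin{algorithm}[t]
\caption{\alg}\label{alg}
\begin{algorithmic}[1]
\STATE\textbf{Input:} Requests per round $r$, step size $\eta$, clipping threshold $C$, radius $\tau$, noise level $\sigma$, privacy parameter $\varepsilon$.
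\STATE For $s=1,\dots,N$, draw $i_s$ uniformly from $[n]$. If that client already has $m$ requests, replace it by the first client that has fewer.
\STATE Draw $\bm w_0$ uniformly from $\W$, $(\bm z_0,\dots,\bm z_L)\sim\pi_{\bm c}$ and $\xi_0\sim\mathrm{Lap}(12/\varepsilon)$.
\FOR{$t=1,\dots,T$}
\STATE Publish $\bm w_t\leftarrow\big(t\,\bm w_{t-1}+\nabla K(\bm z_0)\big)/(t+1)$.
\FOR{$s=(t-1)r+1,\dots,tr$}
\STATE Client $i_s$ sends $\bm g_s=\mathrm{clip}(\nabla\ell(\bm w_t;\bm x),C)$, where $\bm x$ is its next unused sample.
\STATE Update the ledgers and compute \eqref{eq:weights}.
\STATE Draw $\xi_s\sim\mathrm{Lap}(24/\varepsilon)$. If $M(s)+\xi_s\le7n/8+\xi_0$, halt and return $\bm w_{\rm priv}=\bm w_t$.
\ENDFOR
\STATE Update $\bm z_0\leftarrow\bm z_0-\eta\bm a_t$, where $\bm a_t=\frac1r\sum_{s:\,t(s)=t}\lambda_{i_s}(s)\bm g_s$.
\STATE For $j=1,\dots,L$ in this order: if $2^{j-1}$ divides $t$, perform an exchange at level $j$.
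\ENDFOR
\STATE Return $\bm w_{\rm priv}=\bm w_T$.
\end{algorithmic}
\end{algorithm}

\medskip The full method is Algorithm~\ref{alg}. We begin with its privacy guarantee.

\begin{theorem}[\textbf{Privacy}]\label{thm:dp}
Suppose Assumption~\ref{as:norm} holds and
\begin{equation}\label{eq:sigma}
n\ge\frac{768}\varepsilon\log\frac{nm}\delta,\qquad\sigma=\eta\bar\sigma,\quad\text{where }\bar\sigma:=\frac{576\,\tau\sqrt{L\log(2/\delta)}}{r\varepsilon}.
\end{equation}
Then, for arbitrary losses and any $\eta,C,\tau>0$, the joint release of the schedule $(i_s)$, all the iterates and the halting time is client-level $(\varepsilon,\delta)$-DP.
\end{theorem}

Next is the main result in simplified form. The version with a general clipping threshold and step size is Theorem~\ref{thm:full} in Appendix~\ref{app:main}.

\begin{theorem}[\textbf{Convergence of \alg}]\label{thm:main}
Suppose Assumptions~\ref{as:norm} and~\ref{as:loss} and condition \eqref{eq:sigma} hold, and the heterogeneity is at most $\zeta$. Suppose also that the clients are homogeneous or $m\ge6\Lambda$. Set
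\begin{gather*}
C=\max\big(G\sqrt m,\ G_k(m/\widetilde\rho)^{1/k}\big),\qquad\tau=3m\zeta+17\kappa C\Lambda\sqrt L,\\
\eta=\frac{\kappa D}{\sqrt{TG^2+(L+2)\bar\sigma^2d\log(T+1)}}.
\end{gather*}
Then Algorithm~\ref{alg} evaluates at most one subgradient per sample, always at a point of $\W$, and
\begin{equation}\label{eq:main}
\E f(\bm w_{\rm priv})-f(\bm w^*)\le\mathcal O(\kappa^2D)\Bigg(\underbrace{G\sqrt{\frac r{nm}}}_{\textup{sampling}}+\underbrace{\frac{G\widetilde\rho}{\sqrt m}}_{\textup{privacy}}+\underbrace{G_k\Big(\frac{\widetilde\rho}m\Big)^{1-1/k}}_{\textup{heavy tails}}+\underbrace{\zeta\widetilde\rho}_{\textup{heterogeneity}}\Bigg).
\end{equation}
\end{theorem}

\noindent We discuss the consequences, taking the Euclidean norm and $r=1$ unless stated otherwise.

\medskip\noindent\textbf{(a) Near-optimal risk in one pass:} For homogeneous clients and $G$-Lipschitz losses, \eqref{eq:main} is $\widetilde{\mathcal O}\big(GD(\frac1{\sqrt{nm}}+\frac\rho{\sqrt m})\big)$, which matches the lower bound \eqref{eq:target}. The sampling term has no logarithmic loss. When it dominates, $\Omega(nm)$ evaluations are necessary even without privacy \cite{ny}.

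\medskip\noindent\textbf{(b) Effect of non-Lipschitzness:} Unbounded gradients contribute only the third term. It has the same form as the optimal rate for $nm$ \textit{individually} protected samples \cite{lr,alt}. The theorem also says how to clip. Any threshold up to $G\sqrt m$ is affordable, because a ledger already fluctuates by that much.

\medskip\noindent\textbf{(c) Effect of heterogeneity:} Heterogeneity is harmless as long as $\zeta\lesssim G/\sqrt m$. For $\rho\le1$, a term of order $\zeta D\rho$ is unavoidable up to logarithms, since point masses $\mathcal P_i$ with linear losses give the empirical problem of \cite{bst}.

\medskip\noindent\textbf{(d) Number of rounds:} Taking $r=\lceil n\rho^2\rceil$, when this is at most $nm/2$, does not change the order of the bound. It reduces the number of rounds to $\mathcal O(\min(nm,m/\rho^2))$.

\begin{remark}[\textbf{What is counted}]
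As in \cite{carmon,lla}, our measure of complexity is the number of subgradient evaluations. The server also maintains the ledgers, which takes $\mathcal O(nL)$ vector operations and norm evaluations per request, and performs fewer than $2T$ exchanges. We treat its random draws as exact. They require no access to the losses. For a Euclidean ball centered at $\bm 0$, the density \eqref{eq:exchange} is rotationally symmetric about $\bm P$, so an exchange reduces to two-dimensional sampling. We do not claim that the server's arithmetic cost is linear.
\end{remark}

\section{Comparison with Earlier Methods}
\subsection{Theoretical Comparison}
Table~\ref{tab} compares Theorem~\ref{thm:main} with the closest results, in the setting that they share.

\begin{table}[h]
\centering
\begin{tabular}{|l|c|c|c|c|}
\hline
Method & Samples per client & Needs smoothness & Privacy term & Gradients\\\hline
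\cite{ftrl} & $1$ & no & $\sqrt\rho$ & $n$\\
\cite{carmon} & $1$ & no & $\rho$ & $n^{4/3}$\\
\cite{lla} & $m$ & yes & $\rho/\sqrt m$ & $(nm)^{9/8}$\\
\cite{lla} & $m$ & no & $\rho/\sqrt m$ & $n^{11/8}m^{5/4}$\\\hline
Theorem~\ref{thm:main} & $m$ & no & $\rho/\sqrt m$ & $nm$\\\hline
\end{tabular}
\caption{Homogeneous clients and Euclidean Lipschitz losses. Logarithms are omitted. Gradient counts are for constant $\varepsilon$ and the worst dimension.}\label{tab}
\end{table}

The bounds of \cite{das} have a privacy term proportional to $\rho$ times the clipping threshold per local step. In \eqref{eq:main}, the corresponding factor is $G/\sqrt m+\zeta$, the typical disagreement between clients. The assumptions are not nested: \cite{das} need smoothness, but they allow an unbounded domain and measure heterogeneity only at the optimum.

\subsection{Intuitive Explanation of why One Pass Suffices}
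\textbf{Why a client costs $\sqrt m$.} A client affects the exchanges only through its weighted ledger entries. A ledger can have norm of order $m$. However, the schedule is random, so the ledgers of similar clients have the same drift, and their \textit{differences} are of order $\sqrt m$. The weights always sum to $n$, so the common drift cancels when one client is replaced. The filter removes any client whose ledger strays. Friendships are never restored, so the weights cannot oscillate and accumulate a large discrepancy.

\medskip\noindent\textbf{Why the noise costs its variance.} As in the tree mechanism, each gradient affects only $\mathcal O(L)$ exchanges. If noise of norm $\sigma\sqrt d$ were added directly to the iterate, it could cost $G\sigma\sqrt d$, and this is the source of the $\sqrt\rho$ rate of DP-FTRL. Here the noise perturbs only the direction in which the iterate moves. Moreover, an exchange preserves \textit{every} law $\pi_{\bm u}$, including one centered near the unknown optimum. It therefore cannot increase the relative entropy to that law. The total cost of all exchanges is governed by the initial relative entropy, and is $\widetilde{\mathcal O}(\sigma^2d/(\eta T))$.

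\section{Conclusion}
Client-level private convex optimization can be done at near-optimal risk with one subgradient per sample, without smoothness or Lipschitzness. Three questions remain. We do not know whether the logarithmic factors in the privacy terms are necessary. We would like the server's arithmetic to be linear as well. Finally, our clients take part in up to $m$ rounds, and it is open whether local steps can give the same guarantee with a single contact per client.

\clearpage\appendix
\begin{center}\textbf{\Large Appendix}\end{center}
The lemmas and facts invoked in Appendices~\ref{app:dp} and~\ref{app:main} are collected in Appendix~\ref{app:lemmas}. Both proofs use the event
\[
\mathcal E:=\{|\xi_s|<n/16\text{ for all }0\le s\le N\}.
\]
By \eqref{eq:sigma}, $n\ge12$ and $\mathbb P(\mathcal E^c)\le(N+1)e^{-n\varepsilon/384}\le\delta^2/(nm)$. On $\mathcal E$, the algorithm passes the test at request $s$ if $M(s)=n$, and it passes only if $M(s)>3n/4$.

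\section{Proof of Theorem~\ref{thm:dp}}\label{app:dp}
\begin{proof}
Fix neighbors $\cD,\cD'$ that differ in client $i_0$. Condition on the schedule, on $\bm w_0$ and on the initial reservoirs, none of which depend on the data. We prove privacy for a larger transcript $(Y,S)$. Here $Y$ lists the draws $\bm y$ of all exchanges performed, and $S\in\{0,\dots,N\}$ is the number of tests passed.

At the end of round $t$, the reservoir $\bm z_0$ equals the draw of exchange $(t,1)$. So the transcript determines the iterates. A transcript and a dataset together determine the answers, ledgers, weights and reservoirs. We use primes for the quantities determined by \textit{the same transcript} and $\cD'$. The ledgers of all clients other than $i_0$ are then identical under the two datasets.

\medskip\noindent\textbf{Step 1: the discrepancy at an exchange.} We claim that the vector $\bm P$ used in exchange $(t,j)$ satisfies
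\begin{equation}\label{eq:P}
\bm P_{t,j}-\bm P'_{t,j}=-\eta\sum_{t'\in B(t,j)}(\bm a_{t'}-\bm a'_{t'}).
\end{equation}
Write $B(t,j)=\{a+1,\dots,t\}$. If $a>0$, then $2^j$ divides $a$, so at the end of round $a$ the reservoirs $\bm z_0,\dots,\bm z_j$ equal the draws of exchanges $(a,1),\dots,(a,j+1)$. If $a=0$, they have their initial values. Either way they agree under $\cD$ and $\cD'$.

No exchange at level $j+1$ occurs between that moment and exchange $(t,j)$. During this interval $\sum_{l\le j}\omega_l\bm z_l$ therefore changes only by $-\eta\sum_{t'\in B(t,j)}\bm a_{t'}$. Just before exchange $(t,j)$, the reservoirs $\bm z_0,\dots,\bm z_{j-2}$ equal the draws of $(t,1),\dots,(t,j-1)$, so they also agree. Subtracting them gives \eqref{eq:P}.

\medskip\noindent\textbf{Step 2: the total discrepancy.} For every exchange performed, the right side of \eqref{eq:P} is $-\eta/r$ times the $(t,j)$ entry of
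\[
\sum_{s\le S}\big(\lambda_{i_s}(s)E_{t(s)}\bm g_s-\lambda'_{i_s}(s)E_{t(s)}\bm g'_s\big).
\]
Run the algorithm on $\cD$. On $\mathcal E$, either $S=0$ or $M(S)>3n/4$. Lemma~\ref{lem:filter} then bounds the norm of this array by $144\tau$. Hence, on $\mathcal E$,
\begin{equation}\label{eq:budget}
Q:=\frac L{\sigma^2}\sum_{(t,j)\text{ performed}}\|\bm P_{t,j}-\bm P'_{t,j}\|_*^2\le\frac{L(144\eta\tau)^2}{r^2\sigma^2}=\frac{\varepsilon^2}{16\log(2/\delta)}.
\end{equation}

\medskip\noindent\textbf{Step 3: the likelihood ratio.} The Laplace variables are independent of the randomness in the exchanges. So the density of $(Y,S)$ is a product of two factors. One is the probability that the test, given the values $M(\cdot)$ determined by the transcript, is passed exactly $S$ times. Since $|M(s)-M'(s)|\le3$ by Lemma~\ref{lem:filter}, Fact~\ref{fact:svt} bounds the ratio of these factors by $e^{\varepsilon/2}$. The other factor is the product of the exchange densities, whose log-ratio is
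\[
R:=\sum_{(t,j)\text{ performed}}\log\frac{q_{j,\bm P_{t,j}}(\bm y_{t,j})}{q_{j,\bm P'_{t,j}}(\bm y_{t,j})}.
\]
We bound $R$ by the supermartingale argument of \cite{fz}. Let $\gamma:=4\log(2/\delta)/\varepsilon\ge1$. Both $\bm P_{t,j}$ and $\bm P'_{t,j}$ are determined before $\bm y_{t,j}$ is drawn. Applying Lemma~\ref{lem:renyi} with $a=\gamma+1$ conditionally at each exchange gives
\[
\E_{\cD}\exp\Big(\gamma R-\frac{\gamma(\gamma+1)}2Q\Big)\le1.
\]
On $\mathcal E$, \eqref{eq:budget} gives $\frac{\gamma(\gamma+1)}2Q\le\gamma^2Q\le\gamma\varepsilon/4$. By Markov's inequality,
\[
\mathbb P_{\cD}(R>\varepsilon/2)\le\mathbb P(\mathcal E^c)+e^{-\gamma\varepsilon/4}\le\delta.
\]
Outside this event, the likelihood ratio of the transcript is at most $e^\varepsilon$. This proves the theorem.
\end{proof}

\section{Full Version of Theorem~\ref{thm:main} and its Proof}\label{app:main}
\begin{theorem}[\textbf{Full version of Theorem~\ref{thm:main}}]\label{thm:full}
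Under the hypotheses of Theorem~\ref{thm:main}, take any $\eta>0$ and any $C\ge G\sqrt m$, and set $\tau=3m\zeta+17\kappa C\Lambda\sqrt L$. Let
\[
b:=\max_i\sup_{\bm w\in\W}\E_{\mathcal P_i}\max\big(\|\nabla\ell(\bm w;\bm x)\|_*-C,\,0\big).
\]
Then
\begin{equation}\label{eq:full}
\E f(\bm w_{\rm priv})-f(\bm w^*)\le\frac{\kappa^2D^2+(L+2)\sigma^2d\log(T+1)}{\eta T}+\frac{\eta G^2}2+bD+\frac{4GD}T.
\end{equation}
\end{theorem}

\begin{proof}
Clipping changes the mean subgradient of a client by at most $b$, and $b\le G^2/C\le G/\sqrt m$. We couple the algorithm with an \textit{ideal run}, which uses weights $\lambda_i\equiv1$ and never halts.

\medskip\noindent\textbf{Case 1: $m\ge6\Lambda$.} In the ideal run, extend each client's data to an infinite i.i.d.\ sequence and never replace a scheduled client. Then the $i_s$ are i.i.d.\ uniform, and we reveal them one at a time. A client's number of requests is binomial with mean at most $m/2$. By the Chernoff bound, some client has more than $m$ requests with probability at most $ne^{-m/6}\le1/(nm)$.

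We next show that all clients remain friends. For $i\ne i'$,
\[
\bm h_i(s)-\bm h_{i'}(s)=\sum_{s'\le s}\bm X_{s'},\qquad\bm X_s:=\big(\mathbf 1[i_s=i]-\mathbf 1[i_s=i']\big)E_{t(s)}\bm g_s.
\]
Given the past, $\bm X_s$ has mean $E_{t(s)}\bm v_s$ with $\|\bm v_s\|_*\le2(\zeta+b)/n$. Each round lies in at most two blocks of each level, and blocks of level $j$ have size at most $2^j$. Hence
\[
\|E_t\bm v\|_\cH\le\sqrt{2L}\,\|\bm v\|_*,\qquad\sum_{(t,j)}|B(t,j)|^2\le\sum_{j=1}^L2^j\cdot2T\le8T^2.
\]
By the second inequality, every partial sum of the conditional means has norm at most
\[
\sqrt8\,Tr\cdot\frac{2(\zeta+b)}n\le3m(\zeta+b)\le3m\zeta+3C.
\]
By the first, the centered increments have norm at most $2\sqrt{2L}\,C$. Their conditional second moments are at most $4\cdot\frac2n\cdot2LG^2$, and these sum to at most $8LmG^2\le8LC^2$. The norm of $\cH$ satisfies \eqref{eq:norm}, by summing over entries. So Fact~\ref{fact:pinelis} shows that, except with probability $2e^{-\Lambda}$, all partial sums of the centered increments have norm at most
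\[
4\kappa C\sqrt{L\Lambda}+\tfrac43\sqrt{2L}\,C\Lambda\le6\kappa C\Lambda\sqrt L.
\]
The two bounds add up to at most $\tau$. By a union bound over pairs, all clients remain friends except with probability $n^2e^{-\Lambda}\le1/(nm)$.

\medskip\noindent\textbf{Case 2: $m<6\Lambda$ and the clients are homogeneous.} The ideal run uses the actual schedule. Every request receives a fresh sample from the common distribution. All clients remain friends with certainty, because $\|\bm h_i(s)-\bm h_{i'}(s)\|_\cH\le2m\sqrt{2L}\,C\le\tau$.

\medskip In both cases, on $\mathcal E$ and the events above, induction on $s$ shows that the algorithm coincides with the ideal run. So the two differ with probability at most $3/(nm)$. Since both outputs lie in $\W$, this changes the expected risk by at most $3GD/(nm)\le2GD/T$.

The ideal run satisfies the hypotheses of Lemma~\ref{lem:ideal}: its samples are fresh, clipping has bias at most $b$, and neither clipping nor averaging increases the second moment bound. That lemma gives \eqref{eq:full}.
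\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
With the stated $\eta$, the first two terms of \eqref{eq:full} sum to at most
\[
\frac{2\kappa DG}{\sqrt T}+\frac{2\kappa D\bar\sigma\sqrt{(L+2)d\log(T+1)}}T.
\]
Since $rT\ge nm/4$, we have $1/\sqrt T\le2\sqrt{r/(nm)}$ and $\bar\sigma\sqrt d/T\le2304\sqrt L\,\tau\rho/m$. Both $L$ and $\log(T+1)$ are $\mathcal O(\Lambda)$. The second summand is therefore
\[
\mathcal O\big(\kappa D\Lambda^{3/2}\rho\,\tau/m\big)\le\mathcal O\big(\kappa^2D\widetilde\rho\,(\zeta+C/m)\big).
\]
The choice of $C$ gives $C\widetilde\rho/m\le G\widetilde\rho/\sqrt m+G_k(\widetilde\rho/m)^{1-1/k}$. For finite $k$ it also gives $b\le G_k^k/C^{k-1}\le G_k(\widetilde\rho/m)^{1-1/k}$, and for $k=\infty$ it gives $b=0$. Substituting into \eqref{eq:full} proves \eqref{eq:main}.
\end{proof}

\section{Lemmas and Facts used in the Proofs}\label{app:lemmas}
For a sequence $\bm h$ with $\bm h(0)=\bm0$, write $\Delta\bm h(s):=\bm h(s)-\bm h(s-1)$.

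\begin{lemma}[\textbf{Online filter}]\label{lem:filter}
Let $n\ge12$. Let $(\bm h_i)_{i\in[n]}$ and $(\bm h'_i)_{i\in[n]}$ be families of sequences in a normed space, starting at zero, with $\bm h_i=\bm h'_i$ for $i\ne i_0$. Define \eqref{eq:weights} for each family. Then $|M(s)-M'(s)|\le3$ for all $s$. Moreover, if $M(S)>3n/4$, then
\begin{equation}\label{eq:filter}
\Big\|\sum_{s=1}^S\sum_{i=1}^n\big(\lambda_i(s)\Delta\bm h_i(s)-\lambda'_i(s)\Delta\bm h'_i(s)\big)\Big\|\le144\tau.
\end{equation}
\end{lemma}
\begin{proof}
For $i\ne i_0$, the counts $F_i(s)$ and $F'_i(s)$ differ by at most one, so $|p_i(s)-p'_i(s)|\le2/n$. Client $i_0$ contributes at most $1$. This proves the first claim. The sequences $p_i,p'_i,M,M'$ are non-increasing. So under the hypothesis of the second claim, $M(s)>3n/4$ and $M'(s)>3n/4-3\ge n/2$ for all $s\le S$.

\medskip\noindent\textit{Centering.} More than $3n/4$ clients have $p_i(S)>0$, and more than $3n/4-3$ have $p'_i(S)>0$. Hence some client $i_1\ne i_0$ has both properties. Put $\bm e_i:=\bm h_i-\bm h_{i_1}$ and $\bm e'_i:=\bm h'_i-\bm h_{i_1}$. Since $\sum_i\lambda_i(s)=\sum_i\lambda'_i(s)=n$, replacing $\bm h,\bm h'$ by $\bm e,\bm e'$ does not change the sum in \eqref{eq:filter}.

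If $s\le S$ and $p_i(s)>0$, then $i$ and $i_1$ each have more than $n/2$ friends at time $s$, so they have a common friend. The same holds in the primed family. Thus
\begin{equation}\label{eq:close}
p_i(s)>0\ \Rightarrow\ \|\bm e_i(s)\|\le2\tau,\qquad p'_i(s)>0\ \Rightarrow\ \|\bm e'_i(s)\|\le2\tau.
\end{equation}

\noindent\textit{Summation by parts.} For a real sequence $\beta(1),\dots,\beta(S)$, set $\beta(S+1):=0$ and
\[
|\beta|_V:=\sum_{s=1}^S|\beta(s)-\beta(s+1)|.
\]
This is the $\ell_1$ norm of the coefficients of $\beta$ in the basis of indicators $\mathbf 1[\,\cdot\le s]$. A product of two such indicators is again one, so $|\beta\beta'|_V\le|\beta|_V|\beta'|_V$. Also, for any sequence $\bm e$ starting at zero,
\[
\sum_{s=1}^S\beta(s)\Delta\bm e(s)=\sum_{s=1}^S\big(\beta(s)-\beta(s+1)\big)\bm e(s).
\]
Apply this identity to the pairs $(\lambda_{i_0},\bm e_{i_0})$ and $(\lambda'_{i_0},\bm e'_{i_0})$, and to $(\lambda_i-\lambda'_i,\bm e_i)$ for $i\ne i_0$, where $\bm e_i=\bm e'_i$. In each case a non-zero coefficient at time $s$ forces a corresponding score to be positive at $s$ or $s+1$, hence at $s$. By \eqref{eq:close}, the left side of \eqref{eq:filter} is at most
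\begin{equation}\label{eq:variation}
2\tau\Big(|\lambda_{i_0}|_V+|\lambda'_{i_0}|_V+\sum_{i\ne i_0}|\lambda_i-\lambda'_i|_V\Big).
\end{equation}

\noindent\textit{Variation of the weights.} Monotonicity gives $|p_i|_V,|p'_i|_V\le1$. The sequences $\nu:=n/M$ and $\nu':=n/M'$ are non-decreasing with values in $[1,2]$, so $|\nu|_V,|\nu'|_V\le3$. In particular, $|\lambda_{i_0}|_V,|\lambda'_{i_0}|_V\le3$.

For $i\ne i_0$, write $F_i=J_i+I_i$ and $F'_i=J_i+I'_i$. Here $J_i$ counts the friends other than $i_0$, and $I_i,I'_i$ indicate friendship with $i_0$. All three sequences are non-increasing. With $\phi(y):=\max(2y/n-1,0)$,
\[
p_i-p'_i=(I_i-I'_i)\big(\phi(J_i+1)-\phi(J_i)\big).
\]
Since $\phi$ is convex, the second factor is non-increasing in $s$, with values in $[0,2/n]$. Hence $|p_i-p'_i|_V\le4/n$, and $|M-M'|_V\le4+2=6$. From $\nu-\nu'=\nu\nu'(M'-M)/n$ we get $|\nu-\nu'|_V\le54/n$. Finally,
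\[
|\lambda_i-\lambda'_i|_V=|\nu(p_i-p'_i)+p'_i(\nu-\nu')|_V\le\frac{12+54}n.
\]
So \eqref{eq:variation} is at most $2\tau(3+3+66)=144\tau$.
\end{proof}

\begin{lemma}[\textbf{Initial relative entropy}]\label{lem:init}
The laws \eqref{eq:exchange} and \eqref{eq:pi} are well defined, and $A$ has a minimizer $\bm c\in\operatorname{int}\W$. For $\theta\in(0,1)$ and $\bm u:=(1-\theta)\bm w^*+\theta\bm c$,
\[
\sigma^2\,\KL(\pi_{\bm c}\|\pi_{\bm u})\le\kappa^2D^2+(L+1)\sigma^2d\log(1/\theta).
\]
\end{lemma}
\begin{proof}
Put $\beta_j:=\omega_j/\sigma^2$ and $Z_j(\bm v):=\int e^{-\beta_jV_{\bm v}}$ for $\bm v\in\W$, so that $A=\sum_j\log Z_j$. Note that $V_{\bm v}(\bm z)=\max_{\bm w\in\W}\{\ip{\bm z}{\bm w-\bm v}-\psi(\bm w)\}$.

If $\W$ contains the ball of radius $\varrho>0$ around $\bm v$, then $V_{\bm v}(\bm z)\ge\varrho\|\bm z\|_*-\kappa^2D^2/2$. So $A$ is finite and differentiable on $\operatorname{int}\W$. Replacing $K$ by such a $V_{\bm v}$ in \eqref{eq:exchange} changes the exponent by a constant, so that density is also integrable.

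If $\bm v$ is on the boundary, then $V_{\bm v}$ is non-increasing in the direction of an outer normal at $\bm v$, so $A(\bm v)=\infty$. By Fatou's lemma, $A$ is lower semicontinuous on $\W$. It therefore has an interior minimizer $\bm c$, and $\bm0=\nabla A(\bm c)=\sum_j\beta_j\E_{\pi_{\bm c}}\bm z_j$. Consequently,
\[
\KL(\pi_{\bm c}\|\pi_{\bm u})=A(\bm u)-A(\bm c)-\ip{\nabla A(\bm c)}{\bm u-\bm c}=A(\bm u)-A(\bm c).
\]
The convex function $U:=V_{\bm c}+\psi(\bm c)$ vanishes at any subgradient $\bar{\bm z}$ of $\psi$ at $\bm c$. So $\theta U(\bm z)\ge U(\bar{\bm z}+\theta(\bm z-\bar{\bm z}))$, which gives $\int e^{-\beta_j\theta U}\le\theta^{-d}\int e^{-\beta_jU}$. Since $V_{\bm w^*}\ge-\psi(\bm w^*)$,
\[
V_{\bm u}=(1-\theta)V_{\bm w^*}+\theta V_{\bm c}\ge\theta U-(1-\theta)\psi(\bm w^*)-\theta\psi(\bm c).
\]
Therefore $Z_j(\bm u)\le e^{\beta_j(1-\theta)(\psi(\bm w^*)-\psi(\bm c))}\,\theta^{-d}Z_j(\bm c)$. Take logarithms and sum over $j$, using $\sum_j\beta_j=2/\sigma^2$ and $0\le\psi\le\kappa^2D^2/2$ on $\W$.
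\end{proof}

\begin{lemma}[\textbf{Privacy of one exchange}]\label{lem:renyi}
For $a>1$, $1\le j\le L$ and all $\bm P,\bm P'$,
\[
\int q_{j,\bm P}^{\,a}\;q_{j,\bm P'}^{\,1-a}\le\exp\Big(\frac{a(a-1)L}{2\sigma^2}\|\bm P-\bm P'\|_*^2\Big).
\]
\end{lemma}
\begin{proof}
Write $q_{j,\bm P}(\bm y)=e^{-H(\bm y,\bm P)}/Z(\bm P)$, where $-H$ is the exponent in \eqref{eq:exchange}. Let $\bm P'':=\bm P'+a(\bm P-\bm P')$, so that $\bm P=\frac1a\bm P''+\frac{a-1}a\bm P'$. By Fact~\ref{fact:smooth} and $\omega_j=1/L$, the function $H(\bm y,\cdot)$ is $(L/\sigma^2)$-smooth. Expand it around $\bm P$ at the points $\bm P''$ and $\bm P'$. The linear terms cancel in the combination
\[
H(\bm y,\bm P'')+(a-1)H(\bm y,\bm P')\le aH(\bm y,\bm P)+\frac{a(a-1)L}{2\sigma^2}\|\bm P-\bm P'\|_*^2.
\]
Thus the integral is at most the claimed bound times $Z(\bm P'')Z(\bm P')^{a-1}/Z(\bm P)^a$. Since $H$ is jointly convex, $Z$ is log-concave by Fact~\ref{fact:prekopa}, and this ratio is at most $1$.
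\end{proof}

\begin{lemma}[\textbf{Convergence of the ideal run}]\label{lem:ideal}
Run Algorithm~\ref{alg} without halting, with $\bm a_t=\bm a(\bm w_t;X_t)$ for a bounded measurable function $\bm a$ and data $X_t$ independent of the past. Suppose that for all $\bm w\in\W$,
\[
\|\E\bm a(\bm w;X_t)-\nabla f(\bm w)\|_*\le b,\qquad\E\|\bm a(\bm w;X_t)\|_*^2\le G^2.
\]
Then
\[
\E f(\bm w_T)-f(\bm w^*)\le\frac{\kappa^2D^2+(L+2)\sigma^2d\log(T+1)}{\eta T}+\frac{\eta G^2}2+bD+\frac{2GD}T.
\]
\end{lemma}
\begin{proof}
Take $\bm u$ from Lemma~\ref{lem:init} with $\theta=1/(T+1)$. Let $\mu_t$ be the law of the state $(\bm w_t,\bm z_0,\dots,\bm z_L)$ at the end of round $t$, and let $\bar\mu:=\mathrm{unif}(\W)\otimes\pi_{\bm u}$. Define
\[
\Psi_t:=\eta(t+1)\,\E[f(\bm w_t)-f(\bm u)]+\sigma^2\,\KL(\mu_t\|\bar\mu).
\]
Fix $t\ge1$. Below, $\bm z_0$ denotes the value at the start of round $t$, and $\bm v_t:=\nabla K(\bm z_0)\in\W$.

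\medskip\noindent\textit{The objective.} Since $(t+1)\bm w_t=t\bm w_{t-1}+\bm v_t$, convexity gives
\begin{align}
(t+1)\big(f(\bm w_t)-f(\bm u)\big)-t\big(f(\bm w_{t-1})-f(\bm u)\big)
&\le\ip{\nabla f(\bm w_t)}{t(\bm w_t-\bm w_{t-1})+\bm w_t-\bm u}\notag\\
&=\ip{\nabla f(\bm w_t)}{\bm v_t-\bm u}.\label{eq:convex}
\end{align}

\noindent\textit{The two updates.} Condition on $X_t$; the incoming state still has law $\mu_{t-1}$. For fixed reservoirs, the update of $\bm w$ is an injective affine map of $\W$ into itself that scales volume by $(\frac t{t+1})^d$. For fixed $\bm w_t$, the update of $\bm z_0$ is a translation. By Fubini's theorem, the density of the new state at the image point is $(\frac{t+1}t)^d$ times the old density. This requires no continuity of $\bm a$.

Between the old point and its image, the log-density of $\bar\mu$ decreases by $[V_{\bm u}(\bm z_0-\eta\bm a_t)-V_{\bm u}(\bm z_0)]/\sigma^2$, which is bounded. Now average over $X_t$, using the convexity of relative entropy. The law $\widetilde\mu_t$ of the state just before the exchanges satisfies
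\[
\sigma^2\KL(\widetilde\mu_t\|\bar\mu)\le\sigma^2\KL(\mu_{t-1}\|\bar\mu)+\sigma^2d\log\frac{t+1}t+\E\big[V_{\bm u}(\bm z_0-\eta\bm a_t)-V_{\bm u}(\bm z_0)\big].
\]
By Fact~\ref{fact:smooth} and $\|\bm v_t-\bm u\|\le D$, the last expectation is at most
\begin{equation}\label{eq:kick}
-\eta\,\E\ip{\bm a_t}{\bm v_t-\bm u}+\frac{\eta^2}2\E\|\bm a_t\|_*^2\le-\eta\,\E\ip{\nabla f(\bm w_t)}{\bm v_t-\bm u}+\eta bD+\frac{\eta^2G^2}2.
\end{equation}

\noindent\textit{The exchanges.} In \eqref{eq:pi}, the linear terms involving $\bm z_{j-1}$ and $\bm z_j$ add up to $\ip{\bm P}{\bm u}/\sigma^2$. So \eqref{eq:exchange} is exactly the conditional law of $\bm z_{j-1}$ under $\bar\mu$, given $\bm P$, the iterate and the reservoirs other than $\bm z_{j-1},\bm z_j$. Every exchange therefore preserves $\bar\mu$. By the data processing inequality, $\KL(\mu_t\|\bar\mu)\le\KL(\widetilde\mu_t\|\bar\mu)$.

\medskip\noindent\textit{Summing up.} The inner products in \eqref{eq:convex} and \eqref{eq:kick} cancel, leaving
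\[
\Psi_t\le\Psi_{t-1}+\sigma^2d\log\frac{t+1}t+\eta bD+\frac{\eta^2G^2}2.
\]
Lemma~\ref{lem:init} gives $\Psi_0\le\eta GD+\kappa^2D^2+(L+1)\sigma^2d\log(T+1)$. Sum over $t$, drop the non-negative relative entropy in $\Psi_T$, and divide by $\eta(T+1)$. Adding $f(\bm u)-f(\bm w^*)\le GD/(T+1)$ completes the proof.
\end{proof}

\begin{fact}[\cite{bcl,kst}]\label{fact:smooth}
Under Assumption~\ref{as:norm}, $\psi$ is $1$-strongly convex with respect to $\|\cdot\|$. Consequently $K$ is convex and differentiable, $\nabla K(\bm z)\in\W$, and $K(\bm z+\bm v)\le K(\bm z)+\ip{\bm v}{\nabla K(\bm z)}+\frac12\|\bm v\|_*^2$.
\end{fact}
\noindent Indeed, the dual form of \eqref{eq:norm} in \cite{bcl} reads $\psi(\bm a+\bm b)+\psi(\bm a-\bm b)\ge2\psi(\bm a)+\|\bm b\|^2$. The second sentence is the duality between strong convexity and smoothness.

\begin{fact}[\cite{pre}]\label{fact:prekopa}
If $H(\bm y,\bm P)$ is jointly convex, then $\bm P\mapsto\int e^{-H(\bm y,\bm P)}\,d\bm y$ is log-concave.
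\end{fact}

\begin{fact}[{\cite[Theorem 3.23]{dr}}]\label{fact:svt}
Let $\xi_0\sim\mathrm{Lap}(12/\varepsilon)$ and $\xi_1,\dots,\xi_N\sim\mathrm{Lap}(24/\varepsilon)$ be independent. For a fixed sequence $M$, consider the first $s$, if any, with $M(s)+\xi_s\le7n/8+\xi_0$. Changing each entry of $M$ by at most $3$ changes the probability of each outcome by a factor of at most $e^{\varepsilon/2}$.
\end{fact}

\begin{fact}[{Bernstein form of \cite[Theorem 3.4]{pin}}]\label{fact:pinelis}
Consider a martingale starting at zero in a finite-dimensional space whose norm satisfies \eqref{eq:norm}. Suppose that, almost surely, its increments have norm at most $a$ and their conditional second moments sum to at most $v$. Then, with probability at least $1-2e^{-\Lambda}$, its norm never exceeds $\kappa\sqrt{2v\Lambda}+2a\Lambda/3$.
\end{fact}

\end{document}
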